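# Co-regulated Feedback and the Limits of Discretization in Learning from State Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most algorithms for learning from interpretation transition (*LFIT*) require real-valued data to be discretized first. Continuum logic programs were introduced because a good discretization is hard to find. We determine when one exists. Consider a map of $[0,1]^n$ into itself that is analytic or piecewise affine. We prove that arbitrarily fine discretizations can make the discrete successor of a uniformly random state predictable, with probability tending to one, exactly when no value of a variable feeds back to itself through a step where two regulators act together. For analytic networks that map the cube into its interior and whose regulations have nonvanishing derivatives, this becomes a rule on the interaction graph: no feedback loop may contain a variable with two regulators. If such a loop is present, every threshold model whose error is below a constant of the network gives each variable of the loop the same level on all attractors, however many levels it uses. Near an unstable steady state with a nondegenerate Jacobian, an error floor for fine discretizations persists with any fixed amount of memory.

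**Keywords:** learning from interpretation transition, discretization, continuum logic programs, regulatory networks, feedback loops

## 1 Introduction

A logical model of a dynamical system replaces each real variable by finitely many levels and states how the next levels depend on the current ones. Such models have long been used for gene regulation [8,16]. The LFIT framework [9,13] learns them from observed transitions, once the levels have been supplied by an expert or by a separate procedure such as [7].

Ribeiro et al. [14] argued that levels cannot sensibly be chosen apart from the dynamics. Their algorithm ACEDIA learns continuum logic programs, in which each rule has its own intervals. Their argument leaves a more basic question open. If the dynamics were known perfectly, and any number of levels were allowed, would a good discretization exist? Refining a uniform grid is not an answer: it reduces the uncertainty about the current state, but it also adds thresholds that the next state may cross. Levels of very unequal sizes can do much better, and levels need not even be intervals.

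In this paper we answer the question for discrete-time systems on $[0,1]^n$. We call a system *discretizable* if it has logical models with arbitrarily small levels and arbitrarily small probability of predicting the wrong successor. A feedback loop is *co-regulated* if one of its variables has at least two regulators.

- **An exact criterion (Th. 4).** An analytic or piecewise affine system is discretizable if and only if no value feeds back to itself through a step with two active regulators. When it is discretizable, intervals suffice as levels. When it is not, arbitrary Borel sets do not help.
- **A rule on the graph (Cor. 2).** Call a smooth system *signed* if it maps the cube into its interior and the derivatives of its regulations never vanish there. An analytic signed system is discretizable if and only if it has no co-regulated loop.
- **Loss of all attractors (Th. 2).** In a signed system, a threshold model with small enough error cannot distinguish two attractors by any variable on or downstream of a co-regulated loop.
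- **Memory (Th. 3).** If there is an unstable steady state whose Jacobian satisfies explicit nondegeneracy conditions, fine models with a fixed memory also have an error floor.

The floors depend on the system and the memory, but not on the number, shape or placement of the levels. The obstacle is not sensitivity to initial conditions: the chaotic logistic map is discretizable, while a linear contraction in two variables can fail to be.

Earlier comparisons of logical and continuous models relate steady states for steep regulation functions [17], compare the behaviours that each formalism can show [5], or enlarge the discrete semantics so that it covers quantitative refinements [4]. The closest in aim is the work of Just et al. [10], who prove consistency with Boolean models for special differential equations, on an open set of initial states and under a separation of time scales. In control theory, exact finite quotients are known for restricted classes of systems [1], and incrementally stable systems have finite models that track states up to a small distance [12]. As far as we know, no earlier work bounds the probability of error over all discretizations of a network, or characterizes when it can tend to zero.

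On the technical side, the closest result is the lower bound of Diaconis, Shao and Soundararajan [6] on the frequency of carries in addition. Our lower bounds use a gap argument related in spirit to the argument of Fournier presented there, but they need no group structure. Our construction uses a form of the Rokhlin lemma for amenable groups [11], which we prove directly with the random-minimum device of [3].

Section 2 defines logical models and establishes the lower bounds. Section 3 gives the matching construction and three case studies. Full proofs are in the appendices.

## 2 Logical Models and Frozen Values

Sect. 2.1 formalizes discretization and feedback between values. Sect. 2.2 shows that co-regulated feedback forces every accurate model to use essentially one level on a whole interval.

### 2.1 Logical Models

Let $\mathcal S=[0,1]^n$ be the set of states, with variables numbered $1,\dots,n$. A *system* is a Borel map $F:\mathcal S\to\mathcal S$, and its transitions are the pairs $(x,F(x))$. We write $F^t_i$ for coordinate $i$ of the $t$-th iterate, and $|\cdot|$ for the Lebesgue measure of a set.

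A system is *analytic* if it extends to a real-analytic map on a neighbourhood of $\mathcal S$. It is *piecewise affine* if $\mathcal S$ is partitioned into finitely many convex polyhedra, not necessarily closed, on each of which it is affine. Such a system need not be continuous.

**Definition 1 (Discretization).** *A* discretization *$q$ consists of Borel maps $q_1,\dots,q_n$ from $[0,1]$ to finite sets, and $q(x)=(q_1(x_1),\dots,q_n(x_n))$. The fibres of $q_i$ are the* levels *of variable $i$, and those of $q$ are the* cells. *The* mesh *is the largest measure of a level. In a* threshold discretization*, every level is an interval, possibly a single point.*

**Definition 2 (Logical model).** *A* model of memory $k$ *is a discretization $q$ together with a function $G$ from $k$-tuples of discrete states to discrete states. A state $x$ is* mispredicted *if*
$$q(F^k(x))\neq G\big(q(x),q(F(x)),\dots,q(F^{k-1}(x))\big).$$
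*The* error *of the model is the measure of the set of mispredicted states. The system is* discretizable *if there is a sequence of models of memory 1 whose meshes and errors both tend to 0.*

Models have memory 1 unless stated otherwise. A cell is *ambiguous* if its image meets more than one cell. For each $q$, some $G$ has error at most the total volume of the ambiguous cells. A lower bound on the error therefore also bounds the volume on which a sound nondeterministic model must branch. It applies to randomized predictions too, since these are mixtures of deterministic ones.

Feedback has to be followed between values, and not only between variables. A *value* is a pair $(i,a)$ with $a\in[0,1]$, so the values form $n$ copies of the unit interval.

**Definition 3 (Steps and chains).** *Let $F$ be $C^1$ near an interior state $x$, with $\partial_jF_i(x)\neq0$. Then there is a* step *at $x$ from $(j,x_j)$ to $(i,F_i(x))$. It is* joint *if $\partial_lF_i(x)\ne0$ for some $l\neq j$, and* simple *otherwise.*

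*A* chain *is a finite sequence of steps, each starting at the value where the previous one ends. It is* joint *if it has a joint step, and* closed *if it ends at its starting value. It is a $K$-chain if all its steps are at states of $K$.*

Consecutive steps only have to agree on one value, so their states need not form a trajectory. An interior state is *regular* if, near it, $F$ is $C^1$ and the positions of the nonzero entries of the Jacobian $DF$ are constant. Regular states form an open set. This set has full measure if $F$ is analytic or piecewise affine.

**Definition 4 (Interaction graph).** *For a $C^1$ system, $j$* regulates *$i$ if $\partial_jF_i$ is not identically zero. A* loop *is a directed cycle of this relation, possibly of length 1. It is* co-regulated *if one of its variables has at least two regulators.*

*A $C^1$ system is* signed *if it maps $\mathcal S$ into $(0,1)^n$ and $\partial_jF_i$ has no zero in $(0,1)^n$ whenever $j$ regulates $i$.*

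*Example 1.* The system $F(x,y,z)=(4x(1-x),\,x,\,xy)$ has joint steps into $z$, but none lies on a closed chain. The system $F(x,y)=(xy/2,\,y)$ has a co-regulated loop but no closed joint chain, because every step from $x$ to $x$ lowers the value. In contrast, if $F$ is $C^1$ near an interior steady state $p$ and the graph of $DF(p)$ has a co-regulated loop, the steps at $p$ along that loop form a closed joint chain.

### 2.2 Frozen values

For a Borel map $f$ with finite range and an interval $J\subseteq[0,1]$, put
$$\omega(f,J,s)=\sup_{0\le h\le s}\big|\{a:\ a,\,a+h\in J,\ f(a)\neq f(a+h)\}\big|.$$
This measures how often a displacement of size at most $s$ changes the level. By an *interval around* $b$ we mean a compact subinterval of $[0,1]$ with $b$ in its interior.

Fix the system and a memory $k$. Below, $\varepsilon$ is the error of the model under consideration, and **no constant depends on the model**.

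**Definition 5 (Frozen value).** *A value $(i,b)$ is* frozen *if there are an interval $B$ around $b$ and a constant $C$ such that every model satisfies $\omega(q_i,B,1)\le C\varepsilon$.*

**Definition 6 (Control).** *A value $(i,b)$ is* controlled *by $(j_1,a_1),\dots,(j_r,a_r)$, where $0<a_l<1$, if the following holds. For all intervals $A_l$ around $a_l$, there are an interval $B$ around $b$ and constants $c,C,s_0>0$ such that, for every model and every $0<s\le s_0$,*
$$\max_l\omega(q_{j_l},A_l,s)\le c\quad\Longrightarrow\quad\omega(q_i,B,s)\le C\varepsilon .$$

Control turns a fixed bound $c$ into a bound proportional to the error. This gain can be reused when values control each other.

**Proposition 1.**

1. *Let $\mathcal J$ be a finite family of compact intervals of values. If every value in their union is controlled by values interior to members of $\mathcal J$, then every value in their union is frozen.*
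2. *A value controlled by frozen values is frozen.*
3. *Let all values of variable $i$ in a nonempty compact interval be frozen. Then this interval is interior to an interval $J$ such that, for some $C$, every model has a level of $i$ that covers $J$ up to measure $C\varepsilon$.*

*Proof sketch.* At a small enough scale, which depends on the model, $\omega$ is below $c$. Control lowers it to $C\varepsilon$. Doubling the scale at most doubles $\omega$, so for small $\varepsilon$ it is still below $c$. This repeats up to a scale that does not depend on the model. □

**Proposition 2.**

1. *For memory 1, the last value of a joint chain is controlled by its first value.*
2. *Let $x,F(x),\dots,F^{k-1}(x)$ be interior states near which $F$ is $C^1$. Suppose that $\nabla F_i^k(x)$ and $\nabla F_j^t(x)$ are linearly independent for each $j$ and each $0\le t<k$. Then, for memory $k$, the value $(i,F^k_i(x))$ is controlled by the values $(j,F^t_j(x))$, $0\le t<k$.*

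*Proof sketch.* Take two close outputs in different levels. Varying the second regulator gives many pairs of close inputs that produce them. At least half of these pairs lie in a common level, and each such pair contains a misprediction. □

**Theorem 1 (Obstruction).** *In any system, every value that lies on a closed joint chain, or is reached from one by a chain, is frozen for memory 1. In particular, if there is a closed joint chain, then for some $\varepsilon_0>0$ every model of mesh at most $\varepsilon_0$ has error at least $\varepsilon_0$.*

For signed systems this local statement has a global form. Let $\mathcal A=\bigcap_{t\ge0}F^t(\mathcal S)$. This set contains every steady state, every periodic orbit and every limit point of a trajectory.

**Theorem 2 (Loss of attractors).** *Let $F$ be signed, and let variable $i$ lie on or downstream of a co-regulated loop. There are an interval $J$, whose interior contains $x_i$ for all $x\in\mathcal A$, and a constant $C$ such that every model of error $\varepsilon$ has a level of $i$ covering $J$ up to measure $C\varepsilon$.*

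*Consequently, for some $\varepsilon_0>0$, every threshold model of error below $\varepsilon_0$ gives variable $i$ the same level on all of $\mathcal A$.*

*Proof sketch.* A state of $\mathcal A$ has an infinite past. Following that past around the loop gives a chain that nearly repeats a value, and the second regulator closes the gap. Th. 1 then applies, and $\mathcal A$ is connected. □

Deterministic LFIT needs *consistent* data: transitions with the same discrete source must have the same discrete target. Choosing thresholds after seeing the data does not avoid Th. 2.

**Corollary 1.** *Under the hypotheses of Th. 2 there is $c>0$ with the following property. Observe $m$ transitions from independent uniform states, with $m$ large. With probability at least $1-e^{-cm}$, every threshold discretization that makes the data consistent and separates two states of $\mathcal A$ in variable $i$ gives some variable at least $(cm/\log m)^{1/n}$ levels.*

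Delayed influences [13] are a natural remedy for inconsistent data. The next theorem limits that remedy.

**Theorem 3 (Memory).** *Let $F$ be $C^1$ near an interior steady state $p$, and let $M=DF(p)$. Assume that*

- *$M$ is invertible, and every row of $M,M^2,\dots,M^k$ has at least two nonzero entries;*
- *$M$ has a real or complex eigenvalue of modulus greater than 1 with an eigenvector that has no zero coordinate.*

*Then every value $(i,p_i)$ is frozen for memory $k$. In particular, for some $\varepsilon_k>0$, every model of memory $k$ and mesh at most $\varepsilon_k$ has error at least $\varepsilon_k$.*

*Proof sketch.* Along the unstable direction, each value near $p$ is produced by a history that stays closer to $p$. Prop. 2 and Prop. 1 apply. □

## 3 Refinement of Discretizations

We now show that, for analytic and piecewise affine systems, closed joint chains are the only obstacle.

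### 3.1 Construction

The two kinds of steps need different treatments. At a simple step, thresholds can be pulled back exactly. At a joint step, the inputs must be cut much more finely than the output. Both operations create new thresholds, so we must ensure that the process stops.

An *ancestor* of a value is the start of a $K$-chain of simple steps that ends at it. The next proposition stops the pulling back, even when the dynamics is chaotic.

**Proposition 3.** *Let $F$ be analytic or piecewise affine, and let $\eta>0$. There are a finite union $K$ of closed boxes of regular states, with $|K|\ge1-3\eta$, and a number $N$ such that every value has at most $N$ ancestors.*

*Proof sketch.* Simple feedback comes from iterating a single map in the analytic case, and from a solvable group of affine maps in the other. In both cases, deleting a small set of values breaks the orbits into bounded pieces. □

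If there is no closed joint chain, $K$-chains have a bounded number of joint steps, say at most $L$ (Lemma 3). The *height* of a value is the largest number of joint steps in a $K$-chain ending at it, the empty chain included. To *close* a set of values is to add all their ancestors. A finite set $\Theta$ of values defines the discretization whose levels are the points of $\Theta$ and the intervals between them.

**Refinement procedure**

- **INPUT:** an analytic or piecewise affine system with no closed joint chain, a threshold discretization $q^0$, and $\eta>0$.
- Take $K$ from Prop. 3, and let $\Lambda$ bound $\sum_j|\partial_jF_i|$ on $K$ for all $i$.
- Let $\Theta$ contain the endpoints of the levels of $q^0$, of the sides of the boxes of $K$, and of the intervals of constant height. Close $\Theta$.
- For $t=L-1,\dots,0$:
  - Choose $\delta_t>0$ so that $|X_t|\le\eta/L$. Here $X_t$ is the set of $x\in K$ at which some joint step ends within $\Lambda\delta_t$ of the current $\Theta$.
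  - Add values of height at most $t$ to $\Theta$ until all levels of height at most $t$ have length at most $\delta_t$. Close $\Theta$.
- **OUTPUT:** the discretization defined by $\Theta$.

The procedure uses full knowledge of $F$. It is an existence proof, and we make no claim about its efficiency.

**Theorem 4 (Characterization).** *For an analytic or piecewise affine system, the following are equivalent.*

1. *Every threshold discretization has threshold refinements whose ambiguous cells have arbitrarily small total volume.*
2. *The system is discretizable.*
3. *The system has no closed joint chain.*

*Proof sketch.* Point 1 implies point 2, which implies point 3 by Th. 1. Under point 3, the ambiguous cells of the output above have volume at most $4\eta$. □

**Corollary 2.**

1. *An analytic system with no co-regulated loop is discretizable.*
2. *An analytic signed system is discretizable if and only if it has no co-regulated loop.*
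3. *A piecewise affine system is discretizable if, on each piece, each $F_i$ depends on at most one variable.*

The last point covers networks with linear decay and step-function regulations, whatever their wiring.

### 3.2 Case studies

**A bistable switch.** Consider two genes that decay and repress each other:
$$F(x,y)=\Big(\frac{x+f(y)}2,\ \frac{y+f(x)}2\Big),\qquad f(y)=\frac1{1+e^{\beta(y-1/2)}},\quad\beta>4 .$$
This system is signed and has two stable steady states. By Th. 2, every threshold model that distinguishes them has error at least some $\varepsilon_0(\beta)>0$.

At the saddle $(\frac12,\frac12)$, the Jacobian has eigenvalues $\frac12\pm\frac\beta8$ and unstable eigenvector $(1,-1)$, and none of its positive powers has a zero entry. So Th. 3 applies for every memory. If $f$ is replaced by a step function, the system becomes discretizable by Cor. 2. The usual idealization of the switch thus has a property that none of these sigmoid versions has.

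**A contraction.** Let $F(x)=p+M(x-p)$ with $p=(\frac12,\frac12)$ and $M=\frac14\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. It is not discretizable, by Cor. 2. However $M^2=I/8$, so $F^2$ is discretizable, and $F$ has arbitrarily fine and accurate models of memory 2. Hence Th. 1 does not extend to memory without further hypotheses.

Continuum logic programs avoid the obstacle here. Take as vocabulary the nonempty intervals $[l\delta/2,\ l\delta/2+\delta]\cap[0,1]$, $l\in\mathbb Z$. Since $F$ shrinks distances by at least half in the maximum norm, it maps every box over this vocabulary into another one. This gives an error-free program whose heads and bodies use one arbitrarily fine vocabulary, as in the symbolic models of [12]. By Th. 1, no partition can replace these overlapping intervals.

**Addition.** The floor can be large, and in one basic case it can be computed exactly. The constant is the one found for carries in [6], and the proof likewise uses an inequality of Pollard type.

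**Proposition 4.** *Let $F(x,y)=(x+y \bmod 1,\ y)$. Every model in which the levels of $x$ have measure at most $1/2$ has error at least $1/4$. Threshold models of arbitrarily small mesh attain $1/4$.*

## 4 Conclusions

A poor logical model is often blamed on a poor choice of levels. For signed systems with a co-regulated loop, no choice makes a model both arbitrarily fine and arbitrarily accurate, and sufficiently accurate threshold models cannot separate attractors by the variables of that loop. For analytic and piecewise affine systems, closed joint chains are exactly what prevents discretization. This gives a mathematical reason for the step taken in [14]: on such systems, exact rules at a fine resolution require giving up either determinism or a common partition for heads and bodies.

Three questions remain open. We have not characterized discretizability for general piecewise smooth systems, where simple steps may generate non-amenable groups. With memory we have a sufficient condition for failure, but no exact criterion. Finally, our results concern the prediction of the next discrete state. They do not decide when a finite Markov chain can reproduce the law of the discretized trajectories.

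## References

1. R. Alur, T. A. Henzinger, G. Lafferriere, and G. J. Pappas. Discrete abstractions of hybrid systems. *Proceedings of the IEEE*, 88(7):971–984, 2000.
2. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.
3. A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pages 21–29, 1997.
4. T. Chatain, S. Haar, J. Kolčák, and L. Paulevé. Most permissive semantics of Boolean networks. arXiv:1808.10240, 2018.
5. B. Cummins, M. Gameiro, T. Gedeon, K. Mischaikow, and B. Rivas. Asynchronous Boolean models coarsely sample continuous dynamics of regulatory networks. arXiv:2606.14925, 2026.
6. P. Diaconis, X. Shao, and K. Soundararajan. Carries, group theory, and additive combinatorics. *American Mathematical Monthly*, 121(8):674–688, 2014.
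7. E. S. Dimitrova, J. J. McGee, and R. C. Laubenbacher. Discretization of time series data. arXiv:q-bio/0505028, 2005.
8. L. Glass and S. A. Kauffman. The logical analysis of continuous, non-linear biochemical control networks. *Journal of Theoretical Biology*, 39(1):103–129, 1973.
9. K. Inoue, T. Ribeiro, and C. Sakama. Learning from interpretation transition. *Machine Learning*, 94(1):51–79, 2014.
10. W. Just, M. Korb, B. Elbert, and T. Young. Two classes of ODE models with switch-like behavior. *Physica D*, 264:35–48, 2013.
11. D. S. Ornstein and B. Weiss. Ergodic theory of amenable group actions I: The Rohlin lemma. *Bulletin of the AMS*, 2(1):161–164, 1980.
12. G. Pola, A. Girard, and P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. *Automatica*, 44(10):2508–2516, 2008.
13. T. Ribeiro, M. Magnin, K. Inoue, and C. Sakama. Learning delayed influences of biological systems. *Frontiers in Bioengineering and Biotechnology*, 2:81, 2015.
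14. T. Ribeiro, S. Tourret, M. Folschette, M. Magnin, D. Borzacchiello, F. Chinesta, O. Roux, and K. Inoue. Inductive learning from state transitions over continuous domains. In *Inductive Logic Programming (ILP 2017)*. Springer, 2018.
15. T. Tao. An inverse theorem for an inequality of Kneser. *Proceedings of the Steklov Institute of Mathematics*, 303:193–219, 2018.
16. R. Thomas and R. D'Ari. *Biological Feedback*. CRC Press, 1990.
17. A. Veliz-Cuba, J. Arthur, L. Hochstetler, V. Klomps, and E. Korpi. On the relationship of steady states of continuous and discrete models. arXiv:1109.5197, 2011.

## A Appendix: proofs of Section 2

A *labelling* is a Borel map on $[0,1]$ with finite range.

**Lemma 1.** *Let $f$ be a labelling and $J$ an interval of positive length.*

1. *$\omega(f,J,s)$ is nondecreasing and subadditive in $s$, and tends to 0 as $s\to0$.*
2. *Some fibre of $f$ covers $J$ up to measure $2\omega(f,J,1)$.*

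*Proof.* Let $h,h'\ge0$. If $a$ and $a+h+h'$ lie in $J$ and have different labels, then $a+h\in J$ and its label differs from one of theirs. This gives subadditivity. Monotonicity is clear, and the limit is the continuity of translation in $L^1$, applied to the indicators of the fibres.

For point 2, Fubini's theorem gives
$$\int_J|\{b\in J:f(b)\ne f(a)\}|\,da\le2|J|\,\omega(f,J,1).$$
Take the fibre of a point $a$ where the integrand is at most its mean. □

**Lemma 2.** *Let $B\subseteq[0,1]$ be a compact interval and $U$ a compact box, both with nonempty interior. Let $\psi_1,\dots,\psi_r$ be $C^1$ near $B\times U$, with $\nabla_u\psi_l\ne0$ on $B\times U$, and let $\psi_l(B\times U)$ be interior to an interval $A_l\subseteq[0,1]$. There are $c,s_0>0$ with the following property.*

*Let $f,f_1,\dots,f_r$ be labellings and $E\subseteq B\times U$ a Borel set such that, for all $(b,u),(b',u)\in(B\times U)\setminus E$,*
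$$f_l(\psi_l(b,u))=f_l(\psi_l(b',u))\ \text{ for all } l\quad\Longrightarrow\quad f(b)=f(b').\tag{1}$$
*If $0<s\le s_0$ and $\omega(f_l,A_l,s)\le c$ for all $l$, then $\omega(f,B,s)\le4|E|/|U|$.*

*Proof.* For each $l$, cover $B\times U$ by finitely many boxes on each of which one partial derivative of $\psi_l$ in $u$ is bounded away from 0. A change of variable in that coordinate gives a constant $D$ such that
$$|\{u\in U:\psi_l(b,u)\in Y\}|\le D|Y|\tag{2}$$
for all $b\in B$, all $l$ and all Borel $Y$. Let $H$ be a positive integer bounding all $|\partial_b\psi_l|$. Choose $s_0$ so that $A_l$ contains the closed $Hs_0$-neighbourhood of $R_l=\psi_l(B\times U)$. Put $c=|U|/(8rDH)$.

Let $s$ satisfy the hypothesis. For $a\in R_l$ define
$$d_l(a)=\frac1{Hs}\big|\{h\in[-Hs,Hs]:f_l(a+h)\neq f_l(a)\}\big|.$$
By Fubini's theorem and Lemma 1, $\int_{R_l}d_l\le2\omega(f_l,A_l,Hs)\le2Hc$.

Suppose $a,a'\in R_l$ satisfy $|a-a'|\le Hs$ and $f_l(a)\ne f_l(a')$. The intervals of radius $Hs$ around them share a length of at least $Hs$, and every shared point differs in label from $a$ or from $a'$. Hence $d_l(a)+d_l(a')\ge1$.

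Now fix $b,b'\in B$ with $|b-b'|\le s$. Apply the last inequality to $a=\psi_l(b,u)$ and $a'=\psi_l(b',u)$, and integrate over $u$ using (2). The premise of (1) fails on a set of $u$ of measure at most $r\cdot2D\cdot2Hc=|U|/2$. Writing $E_b=\{u:(b,u)\in E\}$, we conclude that
$$f(b)\ne f(b')\quad\Longrightarrow\quad|E_b|+|E_{b'}|\ge|U|/2 .$$
Set $b'=b+h$ with $0\le h\le s$ and integrate over $b$. The set of $b$ with $b,b+h\in B$ and $f(b)\ne f(b+h)$ has measure at most $4|E|/|U|$. □

**Proof of Prop. 1.** We omit the labelling from $\omega$, since each interval of values belongs to one variable.

*Point 1.* Apply Def. 6 to each value in the union, taking members of $\mathcal J$ as the intervals $A_l$. By compactness, the interiors of finitely many of the resulting intervals $B$ cover the union. Let $c$ be the least of their constants $c$, and $C$ the sum of their constants $C$. Take $s_0$ below all their scales, and so small that two points of a member of $\mathcal J$ at distance at most $s_0$ lie in a common $B$.

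Put $W(s)=\max_{J\in\mathcal J}\omega(J,s)$. For $s\le s_0$,
$$W(s)\le c\quad\Longrightarrow\quad W(s)\le\sum_B\omega(B,s)\le C\varepsilon.\tag{3}$$

Suppose $2C\varepsilon\le c$. By Lemma 1, $W(2^{-m}s_0)\le c$ for some $m$, which depends on the model. Whenever $s\le s_0$ and $W(s)\le c$, (3) and subadditivity give $W(2s)\le2C\varepsilon\le c$. By induction $W(s_0)\le c$. Then (3) and subadditivity give $\omega(B,1)\le\lceil1/s_0\rceil C\varepsilon$ for every $B$ in the cover.

If instead $2C\varepsilon>c$, then $\omega(B,1)\le1\le(2C/c)\varepsilon$. So all values in the union are frozen.

*Point 2.* Take for $A_l$ the intervals given by Def. 5, so that $\omega(A_l,1)\le C'\varepsilon$. If $C'\varepsilon\le c$, Def. 6 gives $\omega(B,s_0)\le C\varepsilon$, and subadditivity bounds $\omega(B,1)$. Otherwise $\omega(B,1)\le1\le(C'/c)\varepsilon$.

*Point 3.* Frozen values form an open set, so the given interval is interior to a compact interval $J$ of frozen values. Cover $J$ by the interiors of finitely many intervals $B$ from Def. 5. For a small fixed $s_0$ we have $\omega(J,s_0)\le\sum_B\omega(B,1)=O(\varepsilon)$. The two points of Lemma 1 finish the proof. □

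**Proof of Prop. 2.** *Point 1.* Let the chain have $m$ steps, through the variables $i_0,\dots,i_m$. Let $u\in\mathbb R^{m(n-1)}$ list, for each step $t$, the coordinates of its state other than $i_{t-1}$. Perturb $u$ and the first value $a_0$, and rebuild the chain: the state $x^t$ has coordinate $i_{t-1}$ equal to $a_{t-1}$ and its other coordinates taken from $u$, and $a_t=F_{i_t}(x^t)$. Small perturbations still give joint chains.

Each derivative $\partial a_t/\partial a_{t-1}$ is nonzero. At a joint step, $a_t$ also has a nonzero derivative in a coordinate of $u$ that is used by no other step. By the chain rule,
$$\partial a_m/\partial a_0\ne0\qquad\text{and}\qquad\nabla_ua_m\neq0.\tag{4}$$
So we may use $(b,u)$, with $b=a_m$, as local coordinates, and $a_0=\psi(b,u)$ satisfies $\nabla_u\psi\ne0$. Given an interval around the first value, Lemma 2 applies to $\psi$ on a small box $B\times U$ around the original chain.

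Let $E$ be the set of $(b,u)$ for which some $x^t$ is mispredicted. The map $(b,u)\mapsto x^t$ is the local diffeomorphism $(b,u)\mapsto(a_{t-1},u)$ followed by a coordinate projection. Hence $|E|=O(\varepsilon)$ if the box is small enough.

It remains to check (1) for $f=q_{i_m}$ and $f_1=q_{i_0}$. Compare the chains of two points $(b,u),(b',u)\notin E$. If $a_{t-1}$ and $a'_{t-1}$ share a level, then $x^t$ and $x'^t$ share a cell. Both are predicted correctly, so their images share a cell, and $a_t$ and $a'_t$ share a level. Induction on $t$ gives (1).

*Point 2.* Choose local coordinates $(b,u)$ near $x$ with $b=F_i^k$. Let the functions $\psi_l$ be the $F^t_j$, $0\le t<k$, labelled by $q_j$, and let $f=q_i$. Linear independence says precisely that $\nabla_u\psi_l\neq0$ at $x$, hence on a small box. Let $E$ be the set of mispredicted states in this box, so that $|E|=O(\varepsilon)$. Two correctly predicted states with the same discrete history have the same discrete state at time $k$. This is (1), and Lemma 2 applies. □

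**Proof of Th. 1.** Let $(i,a)$ lie on a closed joint chain, which we rotate so that it starts at $(i,a)$. By (4), varying $u$ with the first value fixed moves the last value over an interval $J$ around $a$. By Prop. 2, every value of $J$ is controlled by $(i,a)$, which is interior to $J$. By Prop. 1(1), $(i,a)$ is frozen.

A chain starting at $(i,a)$ becomes joint when the closed chain is put in front of it. Its last value is therefore frozen, by Prop. 2 and Prop. 1(2).

Finally, Prop. 1(3) gives an interval $J'$ of positive length such that every model has mesh at least $|J'|-C\varepsilon$. Take $\varepsilon_0=|J'|/(1+C)$. □

**Lemma 3.** *For every compact set $K$ of regular states there is $L\ge1$ such that every $K$-chain with more than $L$ joint steps passes through a value lying on a closed joint chain.*

*Proof.* By compactness there are $\gamma,\rho>0$ with the following property: for $x\in K$, every state within distance $\rho$ of $x$ is regular, and each entry of $DF$ that is nonzero at $x$ has modulus at least $\gamma$ there.

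Consider a joint step at $x\in K$ from $(j,a)$ to $(i,b)$. By moving an active regulator other than $j$, we obtain a joint step from $(j,a)$ to any $(i,b')$ with $|b'-b|\le\gamma\rho$.

Put $L=n\lceil1/(\gamma\rho)\rceil$. Among more than $L$ joint steps, two end in the same variable at distance at most $\gamma\rho$. Redirect the later one to the end of the earlier one. This closes a joint chain. □

**Proof of Th. 2.** The set $\mathcal A$ is a decreasing intersection of nonempty compact connected sets, so it is nonempty, compact and connected. By compactness $F(\mathcal A)=\mathcal A$. Since $F$ is signed, all states of $\mathcal A$ are interior and regular.

Let $z\in\mathcal A$, and take $L$ from Lemma 3 with $K=\mathcal A$. Choose a walk $i_0,\dots,i_m=i$ in the interaction graph that goes around the co-regulated loop more than $L$ times. Choose $z^0,\dots,z^m=z$ in $\mathcal A$ with $F(z^{t-1})=z^t$. The values $(i_t,z^t_{i_t})$ form an $\mathcal A$-chain, and each step into a variable with two or more regulators is joint. By Lemma 3 and Th. 1, $(i,z_i)$ is frozen.

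The set $\{z_i:z\in\mathcal A\}$ is a compact interval, so Prop. 1(3) gives $J$ and $C$. Let $J$ extend beyond this interval by at least $\rho>0$ on each side. A level that is an interval and misses some $z_i$ misses a length of at least $\rho$ in $J$. So $\varepsilon_0=\rho/C$ has the stated property. □

**Proof of Cor. 1.** We use the following bound from [2]. Suppose a family of Borel sets, with a Borel parametrization by finitely many reals, cuts out at most $\Pi$ subsets of any $2m$ points, and let $m\ge8/\varepsilon$. Then the probability that some member of measure greater than $\varepsilon$ contains none of $m$ independent samples is at most $2\Pi\,2^{-\varepsilon m/2}$.

Apply it with $\varepsilon=\varepsilon_0/2$ to the mispredicted sets of threshold models with at most $\ell$ levels per variable. On $2m$ transitions, each variable takes at most $4m$ values. Counting the positions of the thresholds and the functions $G$ gives $\Pi\le(4m+1)^{n\ell}\ell^{n\ell^n}$.

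If $\ell^n\le cm/\log m$, then $\log\Pi=O(cm)$. For small $c$ and large $m$, the probability above is thus at most $e^{-cm}$. Outside this event, a discretization with at most $\ell$ levels per variable that makes the data consistent has a model of error below $\varepsilon_0$. By Th. 2, it does not separate $\mathcal A$ in variable $i$. □

**Proof of Th. 3.** At $p$ we have $\nabla F^k_i=(e_i^{\top}M^{k-t})M^t$ and $\nabla F^t_j=e_j^{\top}M^t$. For $t<k$, the row $e_i^{\top}M^{k-t}$ has two nonzero entries and $M^t$ is invertible, so these gradients are linearly independent. By continuity, Prop. 2(2) applies at all states near $p$.

Let $Mv=\mu v$ with $|\mu|>1$ and all $v_j\ne0$, and fix $1<\gamma<|\mu|$. For small $\rho>0$, let $J_j$ be the interval of values of variable $j$ with centre $p_j$ and radius $\rho|v_j|$. Fix $i$, put $\zeta=|v_i|/v_i$, and consider the states
$$x(\tau)=p+\rho\tau\,\mathrm{Re}(\zeta\mu^{-k}v),\qquad-\gamma\le\tau\le\gamma .$$
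As $\rho\to0$, uniformly in $\tau$ and $0\le t\le k$,
$$F^t(x(\tau))=p+\rho\tau\,\mathrm{Re}(\zeta\mu^{t-k}v)+o(\rho).$$

For $t<k$, coordinate $j$ is within $\rho|v_j|\gamma/|\mu|+o(\rho)$ of $p_j$, so it is interior to $J_j$. For $t=k$, coordinate $i$ equals $p_i+\rho\tau|v_i|+o(\rho)$, so it takes every value of $J_i$ as $\tau$ varies.

Hence, for small $\rho$, the family $\{J_1,\dots,J_n\}$ satisfies the hypothesis of Prop. 1(1). The bound involving the mesh follows as in Th. 1. □

## B Appendix: proofs of Section 3

**Proof of Prop. 3.** Choose a finite union $K_0$ of closed boxes of regular states with $|K_0|\ge1-\eta$. We shall find a finite union $Z$ of intervals of values, of total length at most $\eta$, such that the number of ancestors is bounded when steps starting in $Z$ are forbidden. Enlarge $Z$ to a finite union of relatively open intervals of total length at most $2\eta$, and delete from $K_0$ the states having a coordinate in it. What remains is the required $K$.

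Fix $\theta>0$. In each case we first find a finite set $\Phi$ of maps that describes the relevant steps, and a finite nonempty set $\Gamma$ of maps. With $\Gamma(a)=\{g(a):g\in\Gamma\}$, they will satisfy, for all $\varphi\in\Phi$ and all but finitely many $a$,
$$\#\big(\Gamma(a)\,\triangle\,\Gamma(\varphi(a))\big)\le\theta\,\#\Gamma(a).\tag{5}$$

*Piecewise affine case.* On a ball where $F$ is $C^1$, its Jacobian takes finitely many values on a dense set, so it is constant. There $F$ agrees with the affine map of one piece. So every simple step has the form $(j,a)\to(i,\varphi(a))$, with $\varphi$ in a finite set $\Phi$ of invertible affine maps of $\mathbb R$.

The group generated by $\Phi$ is solvable, hence amenable. By Følner's criterion, it has a finite nonempty subset $\Gamma$ with $\#(\Gamma\varphi\,\triangle\,\Gamma)\le\theta\,\#\Gamma$ for all $\varphi\in\Phi$. Distinct affine maps agree in at most one point, which gives (5).

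*Analytic case.* At a regular state, a step into $i$ is simple exactly when $i$ has a single regulator. Then $F_i$ is a nonconstant analytic function of one variable, so its fibres have bounded size.

When a chain of simple steps is traced backwards, its variables are determined. So all but at most its last $n$ steps run along a loop whose variables each have one regulator. Such loops are disjoint, and it suffices to bound the number of ancestors within each of them. The steps along such a loop are given by one map $T$ on the values of its variables, which is analytic and nonconstant on each copy of $[0,1]$.

If $T^r$ is the identity for some $r\ge1$, each value has at most $r$ ancestors in the loop, and nothing needs deleting. Otherwise no two iterates of $T$ agree on an interval. Indeed, if $T^{t+r}=T^t$ on an interval, then $T^r$ is the identity on an interval and on all its forward images, hence everywhere by analyticity. So two distinct iterates agree in finitely many points. Then (5) holds for $\Phi=\{T\}$ and $\Gamma=\{\mathrm{id},T,\dots,T^{m-1}\}$ with $m\ge2/\theta$.

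*Cutting the orbits.* Cover the ranges of the maps of $\Gamma$, taken on the values, by finitely many disjoint intervals of length $\delta$. Put these intervals in a uniformly random order. Let $\pi(a)$ be the least point of $\Gamma(a)$ in the first interval that meets $\Gamma(a)$.

Consider $a$ and $\varphi\in\Phi$ such that $a$ and $\varphi(a)$ are values and (5) holds. For small $\delta$, the points of $\Gamma(a)\cup\Gamma(\varphi(a))$ lie in distinct intervals. Then $\pi(a)\ne\pi(\varphi(a))$ only if the first of these points is in the symmetric difference, which has probability at most $\theta$.

Let $Z$ be the set of values $a$ such that, for some $\varphi\in\Phi$, $\varphi(a)$ is a value and $\pi(a)\ne\pi(\varphi(a))$. In the affine case we take a copy of this set in every variable, and in the analytic case the union over the loops. By dominated convergence, some $\delta$ and some order give $|Z|\le2n\theta\,\#\Phi$. This is at most $\eta$ for small $\theta$, since $\Phi$ does not depend on $\theta$.

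On a compact interval, two analytic functions agree everywhere or in finitely many points. It follows that the domain of $\pi$ splits into finitely many intervals on each of which $\pi$ is one map of $\Gamma$, and then that $Z$ is a finite union of intervals.

Finally, $\pi$ is constant along chains of the steps considered, provided these start outside $Z$. A fibre $\pi^{-1}(z)$ is contained in $\bigcup_{g\in\Gamma}g^{-1}(z)$, whose size is bounded independently of $z$. This bounds the number of ancestors. □

**Proof of Th. 4.** Applying point 1 to finer and finer grids gives point 2, and point 2 implies point 3 by Th. 1. Assume point 3. We show that the refinement procedure is well defined and that its output has ambiguous volume at most $4\eta$.

*Heights.* By Lemma 3, heights are at most $L$. They never decrease along a step at a state of $K$, and they strictly increase along a joint one.

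On each box of $K$, the positions of the nonzero entries of $DF$ are constant. Removing repetitions from a run of simple steps leaves at most $N$ steps in that run, so heights are determined by chains of bounded length. Fix the boxes $Q_1,Q_2,\dots$ and the variables $i_0,i_1,\dots$ of such a chain. The values reachable after $t$ steps form a possibly empty interval, given by $I_0=[0,1]$ and
$$I_t=F_{i_t}\big(\{x\in Q_t:x_{i_{t-1}}\in I_{t-1}\}\big).$$
The boxes and variables also determine which steps are joint. So each set of constant height is a finite union of intervals.

*The procedure is well defined.* The initial $\Theta$ is finite, and closing preserves finiteness by Prop. 3. The height is constant on each level. Where a step into $i$ is joint, $\nabla F_i\neq0$, so the level sets of $F_i$ there have measure zero. Hence $|X_t|\to0$ as $\delta_t\to0$, and $\delta_t$ can be chosen.

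Ancestors of a value have no greater height than it. So stage $t$ and all later stages add only values of height at most $t$. In other words, every final threshold of height greater than $t$ is present before stage $t$.

*The output is accurate.* It refines $q^0$. A cell of positive volume is a product of open intervals, and is either disjoint from $K$ or contained in one of its boxes. Let $Q$ be a cell of the second kind that is not contained in any $X_t$. For each $i$, we show that the interval $F_i(Q)$ lies in one level.

- If row $i$ of $DF$ vanishes on $Q$, then $F_i(Q)$ is a point.
- If the row has one nonzero entry, in column $j$, suppose that $(i,F_i(x))\in\Theta$ for some $x\in Q$. Its ancestor $(j,x_j)$ is then in $\Theta$, which is impossible in an open cell.
- If the row has several nonzero entries, let $t$ be the greatest height of the corresponding sides of $Q$. All values of $F_i(Q)$ have height greater than $t$, so $t\le L-1$. These sides have length at most $\delta_t$, so $F_i(Q)$ has length at most $\Lambda\delta_t$. A threshold in $F_i(Q)$ would have been present before stage $t$, and this would give $Q\subseteq X_t$.

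So $Q$ is not ambiguous. The ambiguous volume is at most $(1-|K|)+\sum_t|X_t|\le4\eta$. □

**Proof of Cor. 2.** The variables of a closed joint chain form a closed walk through a variable with at least two regulators, and this variable lies on a loop. With Th. 4, this proves point 1. Point 2 follows from point 1 and Th. 2, which bounds the mesh below by $|J|-C\varepsilon$. In point 3 there is no joint step, so Th. 4 applies. □

**Proof of Prop. 4.** We work on $\mathbb R/\mathbb Z$ and use the following inequality [15]: for measurable $A,B$ and $0\le t\le\min(|A|,|B|)$,
$$\int\min(1_A*1_B,\,t)\ \ge\ t\min(|A|+|B|-t,\ 1).$$

Let $A,B$ be levels of $x$, of measures $a,b\le1/2$, and put $g_{AB}(y)=|(A+y)\cap B|=(1_{-A}*1_B)(y)$. We have $\int g_{AB}=ab$ and $g_{AB}\le b$. Taking $t=a/2$ therefore gives
$$\int(g_{AB}-a/2)_+\le\frac a2\,(b-a/2)_+ .$$

Even if $y$ is known exactly, the probability of predicting the next level of $x$ is at most
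$$\sum_A\int\max_Bg_{AB}\ \le\ \sum_A\Big(\frac a2+\sum_B\int(g_{AB}-a/2)_+\Big)\ \le\ \frac12+\frac12\sum_{A,B}a\,(b-a/2)_+ .$$
Now $a(b-a/2)_++b(a-b/2)_+\le ab$. This is clear if one term vanishes, and otherwise the left side equals $2ab-(a^2+b^2)/2$. So the double sum is at most $1/2$, and the error is at least $1/4$.

For equality, take $\ell\ge2$, let $q_1(x)=\lfloor\ell x\rfloor$, and let $q_2(y)$ be the integer nearest to $\ell y$. Predict $(q_1+q_2\bmod\ell,\ q_2)$. Given $y$, the probability of error is $|\ell y-q_2(y)|$, whose mean is $1/4$. □
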